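\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Exact conditions for low-rank matrix recovery\\ from bilinear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous sampling, a $J\times K$ matrix is observed through bilinear
measurements in which one vector is prescribed and the other depends on a random
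time. Pacholska, Adam, Scholefield and Vetterli determined when $JK$ such
measurements recover an unstructured matrix, for prescribed vectors in general
position.

In this work, we give a necessary and sufficient condition for unique recovery of
almost every matrix of rank $r$. It holds for every $r$, for arbitrary prescribed
vectors, and over both the real and the complex numbers. It only counts vectors in
subspaces, and it also decides the critical case of exactly $r(J+K-r)$
measurements. At full rank it contains the earlier theorem.

We close with two applications. For mixed signals we obtain explicit sample counts,
and show that at full rank one random offset per sensor is enough. For continuous
localisation we characterise the range measurements that determine a trajectory.
\end{abstract}

\section{Introduction}

When several sensors sample mixtures of the same signals, every sample has the form
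$g^\top Cf(t)$. The unknown matrix $C$ holds the signal coefficients, the vector $g$
describes the sensor, and $f(t)$ lists $K$ known functions at the sampling time. The
times can often be treated as random, but the sensors are given. Suppose that any
$J$ distinct sensor vectors are independent. The main theorem of \cite{source} then
says that $JK$ samples determine $C\in\R^{J\times K}$ exactly when no sensor is used
more than $K$ times. This problem is linear, and its extension to arbitrary sensors
follows from classical results on matroids \cite{rado,lovasz}.

If the signals are correlated, $C$ has small rank $r$ and only $r(J+K-r)$ degrees of
freedom. The follow-up work \cite{adam} proves a guarantee when one factor of $C$ is
known, so that the problem is linear again. For unknown factors it gives an
algorithm and simulations. On the other hand, $r(J+K-r)+1$ measurements are known to
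suffice if they are generic \cite{enp,bgmv}, or generic of rank one \cite{rsb}. The
most general result of this kind that we know is due to Gesmundo, Grosdos and
Uschmajew \cite{ggu}. It allows generic measurements from any irreducible family
that spans the whole dual space. The samples of one sensor span only $K$ dimensions,
so these results do not apply. For observed entries, \cite{pbn} gives conditions for
finite completability and sufficient conditions for uniqueness.

With prescribed sensors, the total number of measurements does not decide the
question. Consider a real $4\times4$ matrix of rank two, which has $12$ degrees of
freedom, and let each of four sensors observe one row. If the sensors take
$(4,4,3,1)$ samples, there are infinitely many solutions. If they take $(4,3,3,2)$,
the solution is almost always unique. If they take $(3,3,3,3)$, there are finitely
many solutions, but more than one for an open set of matrices. Our main result tells
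these three cases apart for every choice of sensors and every rank.

Section~\ref{sec:problem} fixes the model. In Section~\ref{sec:bilinear} we state and
prove the characterisation and apply it to mixed signals. In
Section~\ref{sec:quadratic} we use the same tools for quadratic measurements, and
find the exact number of ranges needed in the localisation problem of \cite{relax}.

\section{Problem statement}\label{sec:problem}

Let $\F$ be $\R$ or $\C$, and let $1\le r\le\min(J,K)$. We want to recover a matrix
$C\in\F^{J\times K}$ of rank $r$ from the noiseless measurements
\[
 b_n=g_n^\top Cf_n,\qquad n=1,\dots,N.
\]
A \emph{competitor} of $C$ is another matrix over $\F$, of rank at most $r$, with
the same measurements. ``Almost every $C$'' and ``an open set of matrices'' refer to
the manifold of matrices of rank $r$ over $\F$.

\subsection{General Assumptions}

The vectors $g_n\in\F^J$ are non-zero and otherwise arbitrary. On the vectors $f_n$
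we keep the assumptions of \cite{source}. Thus $f_n=f(t_n)$, where the entries of
$f$ form a basis of a $K$-dimensional space $\cF$ of measurable functions from an
interval to $\F$. Each non-zero element of $\cF$ vanishes only on a null set, and
$(t_1,\dots,t_N)$ has a joint density.

We choose the times first and then ask about almost every $C$. In particular, we do
not treat times that are functions of $C$. We study uniqueness only, and make no
claims about noise or efficient algorithms.

\section{Bilinear Measurements}\label{sec:bilinear}

For a subspace $W\subseteq\F^J$, let $C|_W$ be the restriction of
$g\mapsto C^\top g$ to $W$, and let $N(W)$ be the number of indices $n$ with
$g_n\in W$. Put $\kappa=K-r$. If $\dim W=w$, the restrictions of the matrices of rank
at most $r$ form a variety of dimension
\[
 \psi(w)=rw+\kappa\min(w,r).
\]
Once $C|_W$ is known, $\psi(J)-\psi(w)$ unknowns and $N-N(W)$ useful measurements
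remain. We call the difference the \emph{surplus} of $W$:
\[
 s(W)=N-N(W)-\psi(J)+\psi(\dim W).
\]

Suppose that $s\ge0$ on all subspaces, and call $W$ \emph{tight} if $s(W)=0$. The
whole space is tight. Since $\psi$ is strictly increasing, a tight subspace is
spanned by the $g_n$ in it. Since $\psi$ is concave,
$s(W+W')+s(W\cap W')\le s(W)+s(W')$. Hence intersections of tight subspaces are
tight, and every maximal chain of tight subspaces starts at the smallest one.

\begin{definition}[Gap]
Consecutive members $W\subset W'$ of a maximal chain of tight subspaces form a
\emph{gap} if $\dim W<r<\min(\dim W',K)$. The gap is \emph{simple} if
\begin{enumerate}
\item the images of the vectors $g_n\in W'\setminus W$ in $W'/W$ lie on only
$\dim(W'/W)$ lines through the origin, and
\item $\dim W=r-1$ or $\dim W'=r+1$.
\end{enumerate}
\end{definition}

A chain has at most one gap, and this gap decides uniqueness.

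\begin{theorem}[Recovery at every rank]\label{thm:main}
The following holds with probability one.
\begin{enumerate}
\item[(a)] If $s(W)<0$ for some $W$, then almost every $C$ has infinitely many
competitors.
\end{enumerate}
If $s\ge0$, then almost every $C$ has finitely many competitors. In this case fix any
maximal chain of tight subspaces.
\begin{enumerate}
\item[(b)] If the chain has no gap, or its gap is simple, then almost every $C$ has
no competitor.
\item[(c)] If it has a gap that is not simple, then every $C$ in a non-empty open set
has a competitor.
\end{enumerate}
\end{theorem}

For $r=\min(J,K)$ there are no gaps and $\psi(w)=Kw$. If also $N=JK$, the condition
becomes $N(W)\le K\dim W$ for all $W$. When any $J$ distinct $g_n$ are independent,
this says that no vector occurs more than $K$ times, which is Theorem~1 of
\cite{source}.

The proof uses four lemmas, which we prove in Section~\ref{sec:technical}. The first
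replaces probability by algebraic geometry. All varieties are complex, and a property
holds at a \emph{general} point if it holds on a dense Zariski-open set. Let
$\cV=\cV_1\times\dots\times\cV_N$, where each $\cV_n\subseteq\PP^{K-1}$ is an
irreducible variety that lies in no hyperplane. By ``general $f$'' we mean that
$([f_1],\dots,[f_N])$ is general in $\cV$.

\begin{lemma}[Random times are general]\label{lem:general}
A property that holds for general $f$, for every such $\cV$, holds with probability
one for $f_n=f(t_n)$.
\end{lemma}

The second lemma is a dimension count in the spirit of \cite{ggu}. It also records
the measurements that cannot separate two solutions. A set of negative dimension is
empty.

\begin{lemma}[Cutting]\label{lem:cut}
\begin{enumerate}
\item[(i)] Let $Y$ be a quasi-projective variety, possibly reducible, and let
$\pi_n:Y\to\C^K\setminus\{0\}$, $n\in S$, be regular maps. For general $f$, the
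solutions of $f_n^\top\pi_n(y)=0$, $n\in S$, form a set of dimension at most
$\dim Y-|S|$.
\item[(ii)] Let $X$ be irreducible, let $\pi_1,\dots,\pi_N:X\to\C^K$ be regular, and
let $\eta(S)$ be the dimension of a general fibre of $(\pi_n)_{n\in S}$. For general
$(f,x)$, the points $x'$ such that $f_n^\top\pi_n(x')=f_n^\top\pi_n(x)$ for all $n$
and $\{n:\pi_n(x')=\pi_n(x)\}=S$ form a set of dimension at most $\eta(S)-(N-|S|)$.
\end{enumerate}
\end{lemma}

The other two lemmas concern the problem that is left inside a gap $W\subset W'$. Put
$p=\dim W$, $d=\dim W'-p$ and $\rho=r-p$, so that $1\le\rho<d$ and $\kappa\ge1$.
Suppose that $C|_W$ is known and has rank $p$. In suitable bases, $C|_{W'}$ has the
first $p$ rows $(I_p\ \ 0)$. Its other rows then range over the irreducible variety
\[
 \cX=\{(A\ \ B): A\in\C^{d\times p},\ B\in\C^{d\times(\rho+\kappa)},\ \rank B\le\rho\}.
\]
Up to known constants, the measurements with $g_n\in W'\setminus W$ are bilinear
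measurements of $(A\ \ B)$, taken with the images of the $g_n$ in $W'/W=\F^d$.

We call this problem a \emph{block}, and reuse the symbols $C$, $g_n$, $N$ and $N(E)$
inside it. The restrictions of the elements of $\cX$ to a subspace of dimension $u$
form a variety of dimension
\[
 \phi(u)=\psi(p+u)-\psi(p)=ru+\kappa\min(u,\rho).
\]
Since $W$ and $W'$ are consecutive tight subspaces,
\begin{equation}\label{eq:block}
 N=\phi(d)=\dim\cX,\qquad N(E)<\phi(\dim E)\quad\text{whenever }0<\dim E<d.
\end{equation}
In particular the $g_n$ span $\F^d$. The gap is simple exactly when they lie on $d$
lines and $\rho\in\{1,d-1\}$. Let $\Phi:\cX\to\C^N$ be the measurement map. A point
of $\cX$ is \emph{regular} if $\rank B=\rho$ and the differential of $\Phi$ is
invertible there.

\begin{lemma}[Degree of a block]\label{lem:degree}
For general $f$, a general fibre of $\Phi$ consists of $\delta\ge1$ regular points,
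where $\delta$ does not depend on $\cV$. Moreover, $\delta=1$ if and only if the gap
is simple.
\end{lemma}

The additional solutions could, a priori, be non-real for all real $C$. The last
lemma rules this out.

\begin{lemma}[Real ambiguity]\label{lem:real}
Suppose that the $g_n$ are real and $\delta\ge2$. For every real $f$ in a dense
Zariski-open subset of $\cV$, two distinct real regular points have the same image
under $\Phi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $s(W)<0$. All measurements are determined by $C|_W$ and the $b_n$ with
$g_n\notin W$. These data range over a set of dimension at most
$\psi(\dim W)+N-N(W)<\psi(J)$. So the differential of the measurement map is nowhere
injective. Its rank is constant outside a proper subvariety, and the constant rank
theorem gives (a).

From now on $s\ge0$. By Lemma~\ref{lem:general}, we may take $f$ general. For
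constructible properties, general $f$ and general $C$ can be chosen in either order.
Also, a property of general $C$ holds for almost every $C$ over $\F$.

Let $W'$ be tight. Consider the maps $C'$ of rank at most $r$ on $W'$ that match all
measurements with $g_n\in W'$. Sort them by the span $E$ of those $g_n\in W'$ on which
$C'$ and $C$ agree. By Lemma~\ref{lem:cut}(ii), the maps with a given $E$ form a set
of dimension at most
\begin{equation}\label{eq:strata}
 \psi(\dim W')-\psi(\dim E)-N(W')+N(E)=-s(E)\le0.
\end{equation}
Hence there are finitely many of them, and $E$ is always tight. For $W'=\F^J$ this
shows that $C$ has finitely many competitors, and that each agrees with $C$ on the
first member of the chain.

To prove (b), let $W\subset W'$ be consecutive members, and let a competitor agree
with $C$ on $W$. If they form a simple gap, it agrees with $C$ on $W'$ by
Lemma~\ref{lem:degree}. If they do not form a gap, the extensions of $C|_W$ to $W'$
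of rank at most $r$ form an affine space. Indeed, either $\min(\dim W',K)\le r$ and
the rank constraint is void, or $\dim W\ge r$ and it says that all values lie in the
image of $C|_W$. The extensions that match the measurements then form an affine space
too. It is finite by \eqref{eq:strata}, so it is a point. Going up the chain, we
find that the competitor equals $C$, a contradiction.

To prove (c), let $W\subset W'$ be the gap. By Lemma~\ref{lem:degree} if $\F=\C$, and
by Lemma~\ref{lem:real} if $\F=\R$, the block has two regular points over $\F$ with
the same image. They give two maps of rank $r$ on $W'$. Consider the function that
sends a map of rank $r$ on $W'$ to its restriction to $W$ and its measurements with
$g_n\in W'\setminus W$. It acts between manifolds of the same dimension
$pK+\phi(d)$, and at both points it has the same value and an injective
differential. By the inverse function theorem, the points have disjoint
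neighbourhoods $O,O'$ with a diffeomorphism $O\to O'$ that preserves all
measurements with $g_n\in W'$.

It remains to extend these maps to $\F^J$. The extensions of rank $r$ of a given map
form an affine space of dimension $r(J-\dim W')=N-N(W')$. So the remaining
measurements give a square linear system. This system is invertible for a general
map, since a general $C$ has finitely many competitors. Shrink $O$ and $O'$ so that
it is invertible on both. Then every $C$ with $C|_{W'}\in O$ has a competitor whose
restriction lies in $O'$.
\end{proof}

\subsection{Technical proofs}\label{sec:technical}

Besides basic facts about dimension, and Bertini's theorem, we use three classical
results.
\begin{description}
\item[Rado's theorem \cite{rado}.] Given finitely many sets of vectors, one can choose
linearly independent representatives if any $k$ of the sets together span at least
$k$ dimensions.
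\item[The Khovanskii--Teissier inequality {\cite[\S1.6]{laz}}.] For nef classes
$H_1,\dots,H_N$ on an irreducible projective variety of dimension $N$, and
$\Omega=H_3\cdots H_N$, we have
$(H_1H_2\Omega)^2\ge(H_1^2\Omega)(H_2^2\Omega)$.
\item[Uniform position {\cite[\S III.1]{acgh}}.] Take an irreducible curve that spans
$\PP^{K-1}$, $K\ge3$. The monodromy group of its general hyperplane section is the
full symmetric group. Its tangent hyperplanes form an irreducible hypersurface, the
dual variety, and a small loop around a general point of it gives a transposition.
By biduality, the dual variety determines the curve and is not a hyperplane.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
Let $\mu$ be the law of $[f(t)]$ when $t$ has a positive density. It vanishes on
hyperplanes. We split pieces off $\mu$ for $i=0,\dots,K-1$ in turn. At stage $i$, the
remaining measure vanishes on all varieties of dimension less than $i$. So distinct
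irreducible varieties of dimension $i$ meet in null sets, and only countably many
have positive measure. We split off the restrictions to those.

In the end $\mu$ is a countable sum of non-zero measures. Each is carried by an
irreducible variety, which lies in no hyperplane, and vanishes on its proper
subvarieties. By Fubini's theorem, a product of $N$ such pieces vanishes on the
proper subvarieties of the corresponding $\cV$. Thus the property holds
$\mu^N$-almost everywhere. The law of $([f(t_n)])_n$ is absolutely continuous with
respect to $\mu^N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
For fixed $y$, each equation in (i) cuts a proper subvariety out of its own factor
$\cV_n$. So the solutions $(y,f)$ form a set of dimension at most
$\dim Y+\dim\cV-|S|$, and (i) follows by projecting to $\cV$. For (ii), fix a general
$x$. Apply (i) to the set of all $x'$ with $\{n:\pi_n(x')=\pi_n(x)\}=S$ and to the
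maps $\pi_n-\pi_n(x)$, $n\notin S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
\emph{Step 1: $\delta$ is an intersection number.}
Embed $\cX$ in $(\PP^K)^N$ by $C\mapsto([1:C^\top g_n])_n$. On its closure, let $H_n$
be the hyperplane class of the $n$-th factor, which is nef. The $n$-th measurement
equation defines the hyperplane $\{[y_0:y]:f_n^\top y=b_ny_0\}$. No point of $\PP^K$
lies on these hyperplanes for all $(f_n,b_n)$. By the count in Lemma~\ref{lem:cut},
$N$ general ones have no common point on the boundary of $\cX$, or where
$\rank B<\rho$. By Sard's theorem they meet transversally. So a general fibre of
$\Phi$ consists of $\delta=H_1\cdots H_N$ regular points.

If the $g_n$, $n\in S$, span $E$, the bound in Lemma~\ref{lem:cut}(ii) is
\begin{equation}\label{eq:blockstrata}
 |S|-\phi(\dim E)\le N(E)-\phi(\dim E)\le0.
\end{equation}
Hence $\Phi$ is generically finite and $\delta\ge1$. Let $\delta_{mn}$ be the
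corresponding number when $g_m$ is replaced by $g_n$, that is, when $H_m$ is replaced
by $H_n$. Since the inequalities in \eqref{eq:block} are strict,
\eqref{eq:blockstrata} survives this replacement. Together with the
Khovanskii--Teissier inequality, this gives
\begin{equation}\label{eq:kt}
 \delta_{mn}\ge1,\qquad \delta^2\ge\delta_{mn}\delta_{nm}.
\end{equation}

\emph{Step 2: a simple gap has $\delta=1$.}
Take the $d$ lines as coordinate axes, so that each measurement involves one row. Let
$C=(A\ \ B)$ and $C'=(A'\ \ B')$ lie in a general fibre. Such a fibre avoids any
fixed proper subvariety. So there are invertible diagonal matrices $\Delta,\Delta'$
with the following property, where $\mathbf 1$ is the vector of ones. If $\rho=1$,
the columns of $\Delta B$ and $\Delta'B'$ are multiples of $\mathbf 1$. Otherwise
$\rho=d-1$, and $\mathbf 1^\top\Delta B=\mathbf 1^\top\Delta'B'=0$. In both cases
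\[
 (\Delta+\lambda\Delta')^{-1}(\Delta C+\lambda\Delta'C')\in\cX.
\]
Each row of this matrix is an affine combination of the corresponding rows of $C$ and
$C'$, so it has the same measurements. The fibre is finite, so the matrix does not
depend on $\lambda$. Letting $\lambda\to0$ and $\lambda\to\infty$ gives $C=C'$.

\emph{Step 3: if $\delta=1$, dropping a measurement leaves a special curve.}
Take all $\cV_n=\PP^{K-1}$. Fix a general $C\in\cX$, with tangent space $T$, and then
a general $f$. The points of $\cX$ that match measurements $2,\dots,N$ of $C$ form a
smooth curve near $C$. Let $\Gamma$ be its irreducible component through $C$.

By \eqref{eq:kt}, $\delta_{1n}=1$ for all $n$. So $\Phi$ stays birational if its
first coordinate is replaced by $C'\mapsto g_n^\top C'h$ with a general $h\in\C^K$,
and it is then an open embedding on a Zariski neighbourhood of $C$. Hence this
function has degree one on $\Gamma$ and a non-zero derivative at $C$. In particular
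$\Gamma$ has a birational parametrisation $C(\lambda)$ with $C(0)=C$. A general
linear combination of the entries of $C(\lambda)^\top g_n$ has a single simple pole
on $\PP^1$, so the vector itself has a single simple pole. If $Z\in T$ is the
derivative of $C(\lambda)$ at zero, then
\begin{equation}\label{eq:pole}
 C(\lambda)^\top g_n=C^\top g_n+\frac{\lambda}{1-\mu_n\lambda}\,Z^\top g_n,
 \qquad Z^\top g_n\ne0,
\end{equation}
for some $\mu_n\in\C$.

All non-zero multiples of $Z$ solve the $N-1$ equations $g_n^\top Zf_n=0$, $n\ge2$,
and $\dim T=N$. By Lemma~\ref{lem:cut}(i) we may therefore assume that
\begin{equation}\label{eq:avoid}
 \text{$Z$ avoids any finite list of proper closed cones in $T$ chosen before $f$.}
\end{equation}

Group the indices into $c$ classes by the value of $\mu_n$, and let $S$ be a class.
Comparing partial fractions in \eqref{eq:pole} gives a matrix $Z_S$ with
$Z_S^\top g_n=Z^\top g_n$ for $n\in S$ and $Z_S^\top g_n=0$ otherwise. The elements
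of $T$ for which such a matrix exists form a subspace that depends only on $S$. By
\eqref{eq:avoid} it is all of $T$. Now $T$ contains $xv^\top$ for every $x\in\C^d$
and every row $v^\top$ of $C$. It follows that every relation $\sum_n\xi_ng_n=0$
implies $\sum_{n\in S}\xi_ng_n=0$. So $\C^d$ is the direct sum of the spans of the
classes. In particular $c\le d$, and there is a matrix $P$ with
$P^\top g_n=\mu_ng_n$ for all $n$. Equation \eqref{eq:pole} becomes
\[
 (I-\lambda P)\,C(\lambda)=C+\lambda Y,\qquad Y=Z-PC.
\]
Since $\cX$ is closed under left multiplication, it contains the line $C+\lambda Y$.

\emph{Step 4: counting such lines.}
Choose bases in which the $B$-parts of $C$ and $Y$ are
\[
 \begin{pmatrix}I_\rho&0\\0&0\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}Y_{11}&Y_{12}\\Y_{21}&0\end{pmatrix}.
\]
Along the line the Schur complement vanishes, so $Y_{21}Y_{11}^iY_{12}=0$ for all
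$i\ge0$. The subspace $R=\sum_i\im(Y_{11}^iY_{12})$ of $\C^\rho$ therefore satisfies
\begin{equation}\label{eq:R}
 Y_{11}R\subseteq R,\qquad \im Y_{12}\subseteq R,\qquad Y_{21}R=0.
\end{equation}
Its dimension $j$ is positive, because $Y_{12}=Z_{12}\ne0$ by \eqref{eq:avoid}.

For fixed $R$, \eqref{eq:R} imposes $j(\rho-j)+(\rho-j)\kappa+j(d-\rho)$ independent
linear conditions, and $R$ has $j(\rho-j)$ parameters. So the $Y\in T$ that admit
such an $R$ form a cone $\mathcal Y_j$ of codimension at least
$(\rho-j)\kappa+j(d-\rho)$. This cone is invariant under adding multiples of $C$. For
a fixed partition into classes, the matrices $PC$ lie in a space $\mathcal M$ of
dimension at most $c$ that contains $C$. Thus $Z$ lies in the cone
$\mathcal Y_j+\mathcal M$, whose dimension is at most $\dim\mathcal Y_j+c-1$. There
are finitely many such cones, so by \eqref{eq:avoid} this one is dense in $T$. Hence
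\begin{align*}
 d-1\ge c-1&\ge(\rho-j)\kappa+j(d-\rho)\\
 &=(d-1)+(\rho-j)(\kappa-1)+(j-1)(d-\rho-1).
\end{align*}
So $c=d$, which means that the $g_n$ lie on $d$ lines, and the last two products
vanish. By \eqref{eq:block} each line carries at most $r+\kappa-1$ measurements,
while $N>rd$. Therefore $\kappa\ge2$ and $j=\rho$. We conclude that $\rho=1$ or
$\rho=d-1$, so the gap is simple.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
We show that pairs with equal measurements can be produced by solving two linear
systems in turn. Parametrise pairs by
\[
 C=(A\ \ UV),\qquad C'=(A'\ \ U'V'),
\]
where $U,U'$ have $\rho$ columns, and let $\Theta$ be the vector space of all the
parameters. With $\tilde A=A-A'$, $\tilde U=(U\ \ {-U'})$ and
$\tilde V=\binom{V}{V'}$, we have $C-C'=(\tilde A\ \ \tilde U\tilde V)$. Put
$y_n=(C-C')^\top g_n$ and
\[
 \cP=\{(\theta,f)\in\Theta\times\cV:\ y_n\ne0\text{ and }f_n^\top y_n=0
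 \text{ for all }n,\text{ the }[f_n]\text{ are distinct}\}.
\]
Let $\cP^{\rm reg}$ be the open subset on which $C$ and $C'$ are regular. The bound
\eqref{eq:blockstrata} is negative for $0<\dim E<d$, so two distinct points of a
general fibre of $\Phi$ have all $y_n\ne0$. General $[f_n]$ are distinct, as $K\ge2$.
Since $\delta\ge2$, the projection $\cP^{\rm reg}\to\cV$ is dominant.

\emph{Step 1: $\cP$ is irreducible.}
Every component has dimension at least $\dim\Theta+\dim\cV-N$, and the fibres over
$\Theta$ have dimension at most $\dim\cV-N$. So every component dominates $\Theta$.
The general fibre is open in a product of general hyperplane sections of the $\cV_n$.
By Bertini's theorem, such a section is irreducible if $\dim\cV_n\ge2$. If $\cV_n$ is
a curve, it is finite. Put two indices of the second kind in one group if they have
the same curve and parallel $g_n$. The indices of a group choose distinct points from
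the same finite set, and these choices determine the component of the fibre. It
suffices to show that monodromy acts on the finite sets as the full product of their
symmetric groups.

For $K=2$ each set is a single point. For $K\ge3$, fix a general $\tilde U$. Each
$y_n$ is then a surjective linear function of $(\tilde A,\tilde V)$, so the monodromy
group maps onto each factor by uniform position. If $g_m$ and $g_n$ are not parallel,
then $(y_m,y_n)$ is surjective too, because $2\rho\ge2$. A group branches only where
its hyperplane is tangent to its curve or contains a singular point of it.
Consequently, a general point at which one group has a tangency is not a branch point
of another group. For non-parallel vectors this follows from surjectivity, and for
different curves from biduality. A loop around such a point acts as a transposition
in one factor and trivially in the others. Its conjugates generate that factor, which
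proves the claim.

\emph{Step 2: two linear systems.}
Let $\gamma=\min(r+\rho,K)$. Among the real subspaces that maximise
$N(E)-\gamma\dim E$, choose one of largest dimension. Take coordinates in which $E$
is spanned by the first basis vectors, and split the rows into upper and lower ones
accordingly. The equations $f_n^\top y_n=0$ fall into two systems.
\begin{enumerate}
\item[(I)] Those with $g_n\in E$ are linear in $\tilde V$ and the upper rows of
$\tilde A$, once the upper rows of $\tilde U$ are given.
\item[(II)] Those with $g_n\notin E$ are affine in the lower rows of $\tilde A$ and
$\tilde U$, once $\tilde V$ and the upper rows are given.
\end{enumerate}
We claim that both systems have full row rank at some point of $\cP$. We use Rado's
theorem as follows. Suppose that, for each non-empty set $S$ of equations of a
system, $(y_n)_{n\in S}$ has rank greater than $|S|$ as a function of the unknowns.
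Then for general $f$ the system has full row rank, even after adding one more general
measurement of any of its $y_n$. So none of these $y_n$ vanishes at a general
solution.

Consider (I), which is empty if $E=0$. Fix general upper rows of $\tilde U$. If the
$g_n$, $n\in S$, span $u$ dimensions, the rank in question is
$pu+(\rho+\kappa)\min(u,2\rho)$. By \eqref{eq:block}, $N(E')<K\dim E'$ for every
$E'\ne0$. This settles $u\le2\rho$, where the rank is $Ku$. As
$N(E)\ge\gamma\dim E$, it also shows that $\gamma<K$. Hence
$(r+\rho)\dim E\le N(E)\le r\dim E+\kappa\rho$, and so $u\le\dim E\le\kappa$. For
$u>2\rho$ we obtain
\[
 |S|\le pu+\rho u+\kappa\rho\le pu+2\rho\kappa<pu+2\rho(\rho+\kappa),
\]
as required. By Lemma~\ref{lem:cut}(i), the solutions of (I) with all its $y_n\ne0$
and $\tilde V$ rank deficient have smaller dimension than the solution space. So
$\tilde V$ has full rank at a general solution. Fix one.

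Now consider (II). If the $g_n$, $n\in S$, span $u$ dimensions modulo $E$, the rank
is $(p+\rank\tilde V)u=\gamma u$. This exceeds $|S|$ by the choice of $E$. Choosing
the remaining $f_n$ general, and then a general solution, proves the claim.

\emph{Step 3: real points.}
By Steps 1 and 2, the points of $\cP^{\rm reg}$ at which both systems have full row
rank are dense in $\cP$. Their image therefore contains a dense open subset of $\cV$.
Fix a real $f$ in it. Let $\mathcal T\subseteq\Theta$ be the set of all solutions of
(I) and (II) at which both systems have full row rank. It arises from an affine space
by twice passing to an open subset and taking an affine bundle over it. So
$\mathcal T$ is irreducible, and by Cramer's rule it is birational over $\R$ to an
affine space. Its real points are thus Zariski dense. The condition that $C$ and $C'$
are distinct and regular defines a non-empty Zariski-open subset of $\mathcal T$,
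which must contain a real point.
\end{proof}

\subsection{Application: Sampling Mixed Signals}

Let sensor $m=1,\dots,M$ take $k_m\ge1$ samples of the mixture $a_m^\top Cf(t)$. For
sensors in general position, the condition for an unstructured matrix is
$\sum_m\min(k_m,K)\ge JK$ \cite{source}. At lower rank, two inequalities take its
place.

\begin{corollary}\label{cor:mixed}
Let $r<\min(J,K)$, and let any $J$ or fewer of the $a_m$ be independent. Put
\[
 \alpha=\sum_m\min(k_m,K)-r(J+K-r),\qquad \beta=\sum_m\min(k_m,r)-rJ.
\]
Let $p$ sensors have $k_m\ge K$, and let $q$ sensors have $k_m>r$. With probability
one, almost every $C$ has finitely many competitors if and only if
$\alpha,\beta\ge0$. Almost every $C$ has no competitor if and only if
\begin{enumerate}
\item[(i)] $\alpha>0$ and $\beta\ge0$, or
\item[(ii)] $\alpha=\beta=0$, and $p\ge r-1$ or $q=r+1$.
\end{enumerate}
\end{corollary}

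\begin{proof}
Almost surely any $K$ of the $f_n$ are independent, so we may assume $k_m\le K$. It
suffices to consider subspaces $W$ spanned by a set $S$ of fewer than $J$ sensors.
For these,
\begin{align*}
 s(W)&=\alpha+\sum_{m\in S}(K-k_m) &&\text{if }|S|\le r,\\
 s(W)&=\beta+\sum_{m\notin S}(k_m-r)_++\sum_{m\in S}(r-k_m)_+ &&\text{if }|S|\ge r.
\end{align*}
For $|S|<r$ the second expression is an upper bound. So $\alpha,\beta\ge0$ implies
$s\ge0$. For the converse, take $S=\emptyset$ and $S=Q:=\{m:k_m>r\}$, noting that
$\beta\ge0$ is automatic if $q\ge J$.

Let $\alpha,\beta\ge0$. If $\alpha>0$, no tight subspace has dimension below $r$, so
there is no gap. If $\alpha=0$, then $\sum_{m\in Q}(k_m-r)=\kappa r-\beta$. Hence
$p\le r$, and the span $W$ of the $p$ sensors with $k_m=K$ is tight. If $p=r$, then
$\beta=0$ and a chain through $W$ has no gap.

Let $p<r$. If $\beta>0$, the next tight subspace is $\F^J$, and $M>J$. The other
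$M-p$ sensors lie on distinct lines modulo $W$, because $p+2\le J$. So the gap is not
simple. If $\beta=0$, then $r<q\le J$, with $M=J$ if $q=J$. The next tight subspace
is the span of $Q$, and it contains no other sensor. This gap is simple exactly when
$p=r-1$ or $q=r+1$.
\end{proof}

The three examples in the introduction are instances of this corollary.

Sensors with regular clocks do not satisfy our assumptions, because their sampling
times have no joint density. At full rank the assumption can be weakened to cover
them, with $M$ random numbers in place of $N$.

\begin{proposition}[One offset per sensor]\label{prop:offset}
Let the $a_m$ be arbitrary. Let sensor $m$ sample at the times $\tau_m+T_m$, where
$T_m$ is a fixed set of $k_m$ numbers and $(\tau_1,\dots,\tau_M)$ has a density.
Assume that either
\begin{enumerate}
\item[(i)] $\cF$ is the space of polynomials of degree less than $K$, or
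\item[(ii)] $\cF$ is spanned over $\C$ by $K$ consecutive harmonics
$e^{\mathrm i\ell t}$, and $T_m=\{0,h_m,\dots,(k_m-1)h_m\}$ with
$\ell h_m\notin2\pi\mathbb Z$ for $0<\ell<K$.
\end{enumerate}
Then, with probability one, the matrices $g_nf_n^\top$ span a space of dimension
$\min_W\bigl(K\dim W+N-N(W)\bigr)$. In particular, the conclusion of Theorem~1 of
\cite{source} holds for these times.
\end{proposition}

\begin{proof}
We work over $\C$. First fix a subspace $\mathcal U\subseteq\cF$ and put
$k=\min(k_m,\dim\mathcal U)$. We claim that evaluation on $\tau+T_m$ has rank $k$ on
$\mathcal U$ for almost every $\tau$. This is the usual Wronskian argument, compare
\cite{gk}. Choose monic $u_1,\dots,u_k\in\mathcal U$ with distinct degrees, or
distinct top frequencies, $d_i$. Consider the determinant of their values at the
first $k$ times, as a function of $\tau$. In case (i), divided differences show that
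its leading coefficient is a non-zero multiple of $\det\binom{d_i}{j}$, where
$0\le j<k$. In case (ii), its leading coefficient is $\det(e^{\mathrm id_ijh_m})$.
Both are non-zero by the Vandermonde formula, which proves the claim.

For a linear space $\mathcal L$ of matrices, let
$\mathcal L_S=\{Z\in\mathcal L:a_m^\top Z=0\text{ for }m\in S\}$. We show by induction
on $M$ that the kernel of the measurements on $\mathcal L$ almost surely has dimension
\[
 \max_S\Bigl(\dim\mathcal L_S-\sum_{m\notin S}k_m\Bigr).
\]
This is clear for $M=0$. Let $\mathcal N$ and $\mathcal N_0$ be the kernels of the
first $M-1$ sensors on $\mathcal L$ and on $\mathcal L_{\{M\}}$. The functions
$a_M^\top Zf$ with $Z\in\mathcal N$ form a space of dimension
$\dim\mathcal N-\dim\mathcal N_0$ that does not depend on $\tau_M$. By the claim and
Fubini's theorem, the full kernel almost surely has dimension
$\max(\dim\mathcal N-k_M,\dim\mathcal N_0)$. By induction, these two terms are the
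maxima over the sets $S$ without and with $M$. Finally, take for $\mathcal L$ the
space of all matrices.
\end{proof}

\section{Quadratic measurements}\label{sec:quadratic}

Lemma~\ref{lem:cut} does not require the maps $\pi_n$ to be linear. We can therefore
treat a quadratic term $f_n^\top C^\top Cf_n$ without introducing new unknowns. In
this section $C$ is real and has no rank constraint. The space $\cF$ consists of the
polynomials of degree less than $K$, or of the trigonometric polynomials of degree at
most $(K-1)/2$, with $K$ odd. Products of two elements span a space
$\cF^2\supseteq\cF$ of the same kind, of dimension $2K-1$.

\begin{observation}[Sums of squares]\label{obs:squares}
The map $\cF^\ell\to\cF^2$ given by $x\mapsto\sum_ix_i^2$ has a generically
surjective differential if $\ell\ge2$. For $\ell=1$ it has finite fibres.
\end{observation}

Indeed, over $\C$ both cases reduce to polynomials in one variable $z$. The
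differential at $(1,z^{K-1},0,\dots,0)$ has image $\cF+z^{K-1}\cF=\cF^2$, and a square
determines its root up to sign.

\subsection{Application: Continuous Localisation}

A device follows the trajectory $Cf(t)$ in $\R^J$, $J\ge2$. At each time $t_n$ it
measures its distance to one anchor, and anchor $a_m$ is used $k_m\ge1$ times. Any
$J+1$ or fewer anchors are affinely independent. The linear method of
\cite{relax,source} needs $N\ge(J+2)K-1$ and $\sum_m\min(k_m,K)\ge(J+1)K$. Uniqueness
needs less. Put
\[
 \eta_0=JK,\qquad \eta_j=(J-j-1)K+1\quad(0<j<J),\qquad \eta_J=0.
\]

\begin{proposition}\label{prop:loc}
With probability one, the ranges determine almost every $C$ if and only if
\begin{equation}\label{eq:loc}
 \sum_{m\notin S}k_m>\eta_{|S|}\qquad\text{for every set $S$ of at most $J$ anchors.}
\end{equation}
In particular $N\ge JK+1$ is necessary, and $\sum_m\min(k_m,K)\ge JK+1$ is sufficient.
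\end{proposition}

\begin{proof}
A squared range is a sample of $\pi_m(C)=\|a_m-Cf\|^2\in\cF^2$. Let $S$ have $j$
elements, $1\le j\le J+1$. Choose orthonormal coordinates in which one anchor of $S$
is the origin and the others span the first $j-1$ axes. Knowing $\pi_m(C)$ for
$m\in S$ is then the same as knowing the first $j-1$ coordinates of the trajectory
and the sum of squares of the others. For $j=J+1$ this determines $C$. For $j\le J$
the general fibre has dimension $\eta_j$, by Observation~\ref{obs:squares}. So
\eqref{eq:loc} is sufficient by Lemmas~\ref{lem:general} and~\ref{lem:cut}(ii),
applied with $\cF^2$ in place of $\cF$.

Suppose that \eqref{eq:loc} fails for a set $S$ of size $j$. If $j=J$, all anchors
lie in a hyperplane, and we can reflect the trajectory in it. If $j<J$, we follow
Hendrickson's parity argument \cite{hendrickson}. Let $\Psi(C)$ list the data
described above (none if $j=0$) and the squared ranges to the anchors outside $S$. It
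determines all measurements and has at most $JK$ real coordinates. If its generic
rank is less than $JK$, almost every $C$ lies in an infinite fibre. Otherwise $\Psi$
maps $\R^{JK}$ to $\R^{JK}$, and $\Psi(C)$ is a regular value for almost every $C$.
The map is proper: a bound on $\Psi(C)$ bounds the trajectory at $K$ of the sampling
times, and hence bounds $C$. It is not onto, because squares are non-negative. So its
degree modulo two is zero, and every regular value has an even number of preimages.

Finally, if $\sum_m\min(k_m,K)\ge JK+1$, then
$\sum_{m\notin S}k_m\ge(J-|S|)K+1>\eta_{|S|}$.
\end{proof}

\section*{Contributions}

The measurement model and the full-rank theorem for sensors in general position come
from \cite{source}. The criterion $s\ge0$ for finiteness is a form of Rado's theorem
on the tangent space, and Lemma~\ref{lem:cut} adapts the dimension counts of
\cite{bgmv,ggu}. If the $g_n$ are coordinate vectors, counting complex solutions is a
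classical Schubert problem governed by Kostka numbers, and those equal to one were
classified in \cite{bz}. We do not use that classification. To our knowledge, the
exact uniqueness criterion for arbitrary $g_n$, its necessity over the reals, and
Propositions~\ref{prop:offset} and~\ref{prop:loc} are new.

\end{document}
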